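# Uniform Convergence of Functional Local Linear Regression with Ergodic Data and Missing Responses: A Reduction to Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform error of the local linear estimator of a regression operator when the covariates are dependent curves and the responses are missing at random. Existing bounds have a stochastic term $\{\log d_n/(n\varphi(h))\}^{1/2}$, where $\varphi(h)$ is a small ball probability and $\log d_n$ is the entropy of the evaluation set at radius $\log n/n$. We assume martingale difference errors with an exponential moment, a nondegenerate local design and growth conditions on $n\varphi(h)$. We also assume that the conditional densities of the covariates are either bounded above and below or ergodic in the supremum norm. No mixing is required.

First, we replace the entropy by a multiplier complexity computed from an independent sample. Second, suppose that the densities are ergodic and that the law of a response depends on the past only through its covariate. We then construct an independent sample whose uniform stochastic error agrees almost surely with that of the data, up to a term negligible relative to our bound. Third, we treat curves with Gaussian innovations, a smooth drift and covariance eigenvalues of order $j^{-q}$. For kernels vanishing linearly at the boundary, and for discontinuous kernels when $q>2$, the stochastic error over a whole Cameron–Martin ball is $O(\{\log n/(n\varphi(h))\}^{1/2})$, and this order can be attained. On such a ball the entropy bound is either unavailable or too large by a power of $n$.

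**Keywords:** functional data; local linear estimation; ergodic processes; uniform almost complete convergence; Poisson embedding; missing at random

**MSC:** 60F15; 60G55; 62G08; 62R10

## 1. Introduction

Nonparametric regression on a curve is governed by the probabilities $\varphi(h)$ of small balls; see [1] for an account. The standard route to uniform results is that of [2]. The evaluation set $S$ is covered by $d_n$ balls of radius about $\log n/n$, and an exponential inequality is applied at their centers.

Local linear fitting was adapted to functional covariates in [3,4]. Uniform rates under strong mixing appear in [5] and in the recent paper [6], which requires $\log d_n$ to be of order $\log n$. For ergodic data, martingale methods were developed in [7] and extended to responses missing at random (MAR) in [8]. Baghli, Bouanani and Bouzebda [9] combine these settings. For an $s$-Hölder operator $r$, their main theorem states that the local linear estimator satisfies

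$$\sup_{x\in S}|\widehat c_0(x)-r(x)|=O(h^s)+O_{a.co.}\Big(\sqrt{\frac{\log d_n}{n\varphi(h)}}\Big).\tag{1}$$

In infinite dimension $\log d_n$ can be a power of $n$, and it is natural to ask whether this factor is real. The bound also leaves open whether dependence changes the leading constant. We address both questions under assumptions (A.1)–(A.4) below. These require martingale difference errors with an exponential moment, conditional densities for the covariates, a nondegenerate local design and a sufficiently large local sample.

- **Theorem 1** replaces $\sqrt{\log d_n}$ by $R_n+\sqrt{\log n}$, where $R_n$ is a multiplier complexity of an *independent* sample. No covering of $S$ is assumed.
- **Theorem 2** shows that dependence does not affect the stochastic error at this scale, even by a constant factor. It needs ergodic densities and a Markov-type condition on the responses, but no rate in the ergodic theorem.
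- **Theorem 3** treats a class of curves with Gaussian innovations, with $S$ dense in a Cameron–Martin ball. Under a condition linking the kernel to the covariance, the relevant entropy is the one at radius $h/\sqrt{\log(1/\varphi(h))}$, and $\log d_n$ becomes $\log n$. The class includes Brownian innovations, for which the entropy condition of [9] fails at every bandwidth tending to zero. To our knowledge this result is new for independent curves as well.

Our dependence assumption is not implied by that of [9]. Section 3.3 compares the two.

The proofs embed the sample in a Poisson process. Neumann [10] used such an embedding for density estimators under mixing, and it is known in probability as the method of soft local times [11,12]. A coupling for autoregression under mixing is given in [13], and a one-sided coupling for bounded conditional densities in [14]. An embedding gives inclusions between samples, which control sums of nonnegative terms. What we add is a two-sided comparison for suprema of *signed* sums, with an error that does not depend on the size of the index set. It is related to optional sampling over directed sets [15] and to convex comparison of martingales [16]. Gaussian approximations for martingales [17–19] address a different question: they concern one sample size at a time, and their errors grow with the number of coordinates.

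Section 2 defines the estimator, Section 3 contains the results, and Section 4 discusses their limits. Proofs are in Appendix A, and the tools that we quote are in Appendix B.

## 2. The MAR Model and the Estimator

Let $(\mathfrak F,d)$ be a separable semi-metric space. Let $(X_i,Y_i,\varrho_i)_{i\ge1}$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, and put $\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$. The covariates have a common law $\mu$. The response

$$Y_i=r(X_i)+\varepsilon_i$$

is observed when $\varrho_i=1$ and missing when $\varrho_i=0$.

Take measurable locating functions $\beta$ and $\delta$ with $|\delta|=d$, a kernel $K\ge0$ supported in $[-1,1]$, and a bandwidth $h=h_n$. As in [9], $\widehat c_0(x)$ is the intercept that minimizes

$$\sum_{i=1}^n\varrho_i\{Y_i-c_0-c_1\beta(X_i,x)\}^2K(\delta(x,X_i)/h).$$

Rescaling $K$ or $\beta$ does not change the estimator. We may therefore choose any $k_n,s_n>0$ and set

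$$K_x(z)=k_nK(\delta(x,z)/h),\qquad P_x(z)=(1,\beta(z,x)/s_n)^\top .$$

Let $\varphi=\varphi(h)\in(0,1]$ be the small ball normalization, and let $m=n\varphi$. Define

$$\widehat A_x=\frac1m\sum_{i=1}^n\varrho_i(K_xP_xP_x^\top)(X_i),\qquad A_x=\frac1\varphi\int p\,K_xP_xP_x^\top\,d\mu,$$

where $p$ is the response probability. Write $e_1=(1,0)^\top$. When $\widehat A_x$ is invertible, $\widehat c_0(x)-r(x)=B_n(x)+V_n(x)$, where

$$B_n(x)=\frac1m\sum_{i=1}^n\varrho_i\,e_1^\top\widehat A_x^{-1}(K_xP_x)(X_i)\{r(X_i)-r(x)\},\qquad V_n(x)=\frac1m\sum_{i=1}^n\varrho_i\,e_1^\top\widehat A_x^{-1}(K_xP_x)(X_i)\,\varepsilon_i.\tag{2}$$

Otherwise we set $\widehat c_0(x)$, $B_n(x)$ and $V_n(x)$ to zero.

To avoid measurability questions, $S\subset\mathfrak F$ is countable throughout. For a continuous kernel and continuous locating functions, a dense subset gives the same suprema as its closure whenever the $\widehat A_x$ are uniformly invertible. We put

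$$T_n=\sqrt m\,\sup_{x\in S}|V_n(x)|,\qquad \omega_n=\sup_{x\in S}\ \inf_{c\in\mathbb R}\ \sup_{z\in B(x,h)}|r(z)-r(x)-c\beta(z,x)|.$$

If $r$ is $s$-Hölder, then $\omega_n=O(h^s)$.

## 3. Main Results for the Regression Operator

### 3.1. A Complexity Measure

Let $\mathcal K$ be the class of entries of the matrices $K_xP_xP_x^\top$, $x\in S$. Let $\nu_0$ be the probability on $\mathbb Z\setminus\{0\}$ with $\nu_0(k)$ proportional to $e^{-|k|}$.

**Definition 1.** Let $X_i^\circ\sim\mu$, $\eta_i\sim\nu_0$ and $N\sim\mathrm{Poisson}(n)$ all be independent. Set

$$R_n=\frac1{\sqrt m}\,\mathbb E\sup_{g\in\mathcal K}\Big|\sum_{i=1}^N\eta_i\,g(X_i^\circ)\Big|.$$

This number depends on the process only through its marginal law $\mu$.

### 3.2. Assumptions and Notation

Fix $\kappa\ge1$ and a Borel set $U$ containing all the balls $B(x,h_n)$, $x\in S$. The letters $C,c$ denote positive constants independent of $n$. For a measure $M$ and a class $\mathcal C$, write $M(g)=\int g\,dM$ and $\|M\|_{\mathcal C}=\sup_{g\in\mathcal C}|M(g)|$. The notation $Z_n=O_{a.co.}(v_n)$ means that $\sum_n\mathbb P(|Z_n|>Cv_n)<\infty$ for some $C$.

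**(A.1)** We have $\mathbb P(\varrho_i=1\mid\mathcal G_{i-1},Y_i)=p(X_i)$. On $\{X_i\in U\}$,

$$\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \mathbb E(e^{|\varepsilon_i|/\kappa}\mid\mathcal G_{i-1})\le\kappa.$$

Put $\tau_n=1$ if $|\varepsilon_i|\le\kappa$ on $\{X_i\in U\}$ for all $i$, and $\tau_n=\log n$ otherwise.

**(A.2)** For Borel $F\subset U$, we have $\mathbb P(X_i\in F\mid\mathcal F_{i-1})=\int_Ff_i\,d\mu$, where $f_i\ge0$ is $\mathcal F_{i-1}\otimes$Borel measurable. One of the following holds.

- (a) $\kappa^{-1}\le f_i\le\kappa$ for all $i$.
- (b) $(f_i)$ is a stationary ergodic sequence in a separable Banach space of bounded Borel functions on $U$ with the supremum norm, and $\mathbb E\|f_1\|_\infty<\infty$.

**(A.3)** For all $x\in S$, $\kappa^{-1}I\preceq A_x\preceq\kappa I$. For some $b_n\ge1$ and all $g\in\mathcal K$, we have $|g|\le b_n$ and $\int g^2d\mu\le\kappa\varphi$.

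**(A.4)** $R_n=o(\sqrt m)$ and $b_n^2\tau_n^2\log n=o(m)$.

The last assumption is used only in Theorem 2 and Theorem 3(ii).

**(A.5)** The conditional law of $Y_i$ given $\mathcal G_{i-1}$ is a fixed Markov kernel evaluated at $X_i$.

### 3.3. Comments on the Conditions

Assumption (A.1) contains the martingale condition (H.3) of [9] and the sequential form of MAR used in its proofs. Condition (H.3) mentions a moment of some order only, but the exponential inequality applied there needs moments of all orders.

Assumption (A.2a) is the two-sided bound (H.2) of [9], imposed on all Borel sets instead of balls, and in that respect it is stronger. The alternative (A.2b) needs no lower bound and no deterministic upper bound. Neither alternative implies mixing.

Assumption (A.3) replaces the geometric conditions (H.4) and (H.8-i) of [9]. In particular, we do not require $|\beta|\ge c\,d$, as is done in [6,9]. That inequality excludes the usual choice $\beta(z,x)=\langle\theta,z-x\rangle$ in every dimension above one.

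The next proposition relates (A.4) to the entropy condition (H.7) of [9]. Its shell condition controls the jump of the kernel.

**Proposition 1.** *Let $K$ be Lipschitz on $[-1,1]$, let $|\beta|\le Cd$, and let $\beta(z,\cdot)$ and $\delta(\cdot,z)$ be Lipschitz uniformly in $z$. Suppose that $S$ is covered by $d_n$ balls of radius $\iota_n=O(\log n/n)$, with $\log(nd_n)\le m$. Suppose also that $\varphi\le Ch$ and that, for $x\in S$,*

$$\mu(B(x,h))\le C\varphi,\qquad \mu\{z:|d(x,z)-h|\le2\iota_n\}\le C\iota_n .$$

*Then, with $k_n=1$ and $s_n=h$, one can take $b_n=O(1)$, and $R_n=O(\sqrt{\log(nd_n)})$.*

### 3.4. Uniform Almost Complete Convergence

**Theorem 1.** *Under (A.1)–(A.4),*

$$\sup_{x\in S}|B_n(x)|=O(\omega_n),\qquad T_n=O(R_n+\sqrt{\log n}),$$

*and*

$$\sup_{x\in S}|\widehat c_0(x)-r(x)|=O\Big(\omega_n+\frac{R_n+\sqrt{\log n}}{\sqrt{n\varphi(h)}}\Big).$$

*These bounds hold almost completely under (A.2a) and almost surely under (A.2b). In both cases $T_n=O_{\mathbb P}(R_n+1)$.*

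For nondecreasing $d_n$, condition (H.7) implies $\log n=O(\log d_n)$ and $\log d_n=o(m)$. Under (A.1), (A.2a) and (A.3), Proposition 1 and Theorem 1 therefore recover (1). This covers all bandwidths allowed by (H.7) for bounded errors, and those with $m/\log^3n\to\infty$ otherwise.

The proof rests on three lemmas. From now on, $\xi_1,\xi_2,\dots$ are independent standard exponential variables, independent of $\mathcal F_\infty$, and

$$G_n=\sum_{i=1}^n\xi_if_i,\qquad \mathcal H_n=\mathcal F_n\vee\sigma(\xi_1,\dots,\xi_n).$$

The first lemma applies to any sequence with conditional densities.

**Lemma 1.** *Let $(E,\nu)$ be a finite measure space, and let $\partial\notin E$. Let $(Z_i)$ be adapted, with values in $E\cup\{\partial\}$ and $\mathbb P(Z_i\in F\mid\mathcal F_{i-1})=\int_Ff_i\,d\nu$ for measurable $F\subset E$. Let $M_n$ be the counting measure of those $Z_1,\dots,Z_n$ that lie in $E$. Call $g$ centered if $\int g\,d\nu=0$ and $\int gf_i\,d\nu=0$ almost surely for all $i$.*

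*On an extension of the probability space there is a Poisson random measure $\Pi$ on $E\times(0,\infty)$, with intensity $\nu\otimes ds$, that has the following properties. Put $N_u=\Pi(\cdot\times(0,u])$. For $n\ge1$ and $0\le u<u'$, let $\Omega=\{u\le G_n\le u'\text{ on }E\}$.*

*(i) On $\Omega$, we have $N_u\le M_n\le N_{u'}$ as measures.*

*(ii) If $g$ is centered, then $M_n(g)=\mathbb E[N_{u'}(g)\mid\mathcal H_n]$ on $\Omega$.*

*(iii) Let $\mathcal C$ be a countable, pointwise bounded class of centered functions such that $\int(e^{\lambda g}-1-\lambda g)\,d\nu\le v\lambda^2$ for $g\in\mathcal C$ and $|\lambda|\le1/b$. For $t>0$, put $\Delta=2\sqrt{(u'-u)vt}+bt$. Then on $\Omega$, outside an event of probability at most $2e^{-t}$,*

$$\|N_u\|_{\mathcal C}-\Delta\le\|M_n\|_{\mathcal C}\le\|N_{u'}\|_{\mathcal C}+\Delta .$$

For the densities of (A.2), write $\Omega_n(a,a')=\{an\le G_n\le a'n\text{ on }U\}$.

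**Lemma 2.** *Assume (A.1)–(A.4), except that the lower bound on $A_x$ may be omitted. There is a sequence $\epsilon_n\to0$ with the following property. If $0<a<a'\le2\kappa$, then on $\Omega_n(a,a')$, outside an event of probability at most $2n^{-2}$,*

$$aA_x-\epsilon_nI\preceq\widehat A_x\preceq a'A_x+\epsilon_nI\qquad\text{for all }x\in S.$$

**Lemma 3.** *Under (A.1)–(A.4), for large $n$ and $1\le t\le2\log n$,*

$$\mathbb P\Big(\sup_{g\in\mathcal K}\Big|\sum_{i=1}^n\varrho_i\varepsilon_ig(X_i)\Big|>C\sqrt m\,(R_n+\sqrt t),\ \ \Omega_n(0,2\kappa)\Big)\le Ce^{-t}.$$

### 3.5. Equivalence with an Independent Sample

Let $w_x=e_1^\top A_x^{-1}P_xK_x$ be the equivalent kernel.

**Theorem 2.** *Assume (A.1), (A.2b) and (A.3)–(A.5). On an extension of the probability space there is a single i.i.d. sequence $(X_i',Y_i',\varrho_i')$, with the law of $(X_1,Y_1,\varrho_1)$, such that the statistic $T_n'$ computed from it satisfies*

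$$T_n-T_n'=o(R_n+\sqrt{\log n})\quad\text{almost surely},\qquad T_n-T_n'=o_{\mathbb P}(R_n+1).$$

*Moreover,*

$$T_n=W_n+o_{\mathbb P}(R_n)+O_{\mathbb P}(1),\qquad\text{where}\quad W_n=\frac1{\sqrt m}\,\mathbb E\sup_{x\in S}\Big|\sum_{i=1}^n\varrho_i'\,w_x(X_i')\,\varepsilon_i'\Big|.$$

**Remark 1.** Suppose that $T_n'/\Lambda_n\to\ell$ almost surely for independent data, where $\ell$ is a constant and $R_n+\sqrt{\log n}=O(\Lambda_n)$. Then $T_n/\Lambda_n\to\ell$ almost surely, however slowly the ergodic averages converge. At polynomial bandwidths, laws of the logarithm of the type proved in [20] use such a normalization.

### 3.6. Application to Curves with Gaussian Innovations

Let $\mathfrak F$ be a separable Hilbert space. Take $\delta(x,z)=\|z-x\|$ and $\beta(z,x)=\langle\theta,z-x\rangle$ for a fixed unit vector $\theta$. Let $Q$ be an injective covariance operator with eigenvalues of exact order $j^{-q}$, where $q>1$. Suppose that

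$$X_i=Q\alpha_i+\zeta_i,\tag{3}$$

where $\zeta_i\sim N(0,Q)$ is independent of $\mathcal F_{i-1}$. The drift $\alpha_i$ is $\mathcal F_{i-1}$-measurable, stationary and ergodic, and $\mathbb Ee^{\lambda\|\alpha_1\|}<\infty$ for all $\lambda$.

Brownian innovations correspond to $q=2$. The drift may depend on past responses. It may also be driven by an irrational rotation, in which case the covariates need not be mixing.

Put $\varphi(h)=\mathbb P(\|\zeta_1\|\le h)$ and $|x|_Q=\|Q^{-1/2}x\|$. Let $S$ be a countable dense subset of the Cameron–Martin ball $\{|x|_Q\le R\}$, where $R>0$. Let $U$ be a norm ball containing a neighborhood of it.

**Theorem 3.** *In model (3), assume (A.1) and $\inf_Up>0$. Let $K$ be Lipschitz on $[0,1]$, with $K(u)\asymp(1-u)^\gamma$ there. Suppose that $\gamma=1$, or that $\gamma=0$ and $q>2$. There is $C_0=C_0(q,\gamma)$ such that the following statements hold whenever $h\to0$ and $n\varphi(h)\ge(\log n)^{C_0}$.*

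*(i) Almost surely, and almost completely if $\alpha_1$ is bounded,*

$$\sup_{x\in S}|\widehat c_0(x)-r(x)|=O\Big(\omega_n+\sqrt{\frac{\log n}{n\varphi(h)}}\Big).$$

*If $r$ has a bounded Lipschitz gradient on $U$, then $\omega_n$ may be replaced by $h^2+h^{q/(q-1)}$.*

*(ii) If also (A.5) holds and $\operatorname{Var}(Y_1\mid X_1=z)$ is bounded away from zero on $U$, then*

$$T_n/W_n\to1\quad\text{in probability},\qquad W_n\asymp\sqrt{\log(1/\varphi(h))}.$$

**Remark 2.** By (ii), the stochastic term in (i) has the correct order when $\varphi(h)\le n^{-c}$.

On this set, any covering at radius $O(\log n/n)$ has $\log d_n\ge c(n/\log n)^{2/q}$. For $q\le2$, the requirement $\log d_n<n\varphi(h)/\log n$ in (H.7) cannot hold. For $q>2$, the stochastic term of (1) is too large by at least $n^{1/q}$, up to logarithms.

With Brownian innovations, the Epanechnikov kernel, $\varphi(h)=n^{-1/2}$ and a Lipschitz gradient, the total uniform error is $O(1/\log n)$. The bias term $h$ in (1) is then of order $(\log n)^{-1/2}$. This gain in the bias comes from the shape of Gaussian small balls; related pointwise bias calculations appear in [4,21].

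## 4. Concluding Remarks

Under our conditions, the uniform stochastic error for dependent data is controlled by a quantity defined from independent data. Under (A.2b) and (A.5), the two errors agree up to a negligible fraction of that bound. For the curves of Theorem 3, the cost of uniformity is $\log(1/\varphi(h))$, as in finite dimension.

Several questions remain. We do not claim that $R_n$ is the exact order of $T_n$ for every design, and our lower bound concerns this estimator rather than the minimax risk. Theorem 3 does not cover discontinuous kernels when $q\le2$. In that model the bandwidth is logarithmic in $n$, so the bias will often dominate the stochastic term. Finally, we do not know how far (A.5) can be weakened in Theorem 2.

## Appendix A

**Proof of Lemma 1.** For $0\le n\le\infty$, let $\Pi_n$ be the counting measure of the points $(Z_i,G_i(Z_i))$ with $i\le n$ and $Z_i\ne\partial$. Take an independent Poisson measure with intensity $\nu\otimes ds$. Define $\Pi$ as $\Pi_\infty$ plus the restriction of that measure to $\{s>G_\infty(z)\}$.

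*Step 1: an exponential martingale.* Call $\psi(z,s)$ admissible if $\iint|e^\psi-1|\,d\nu\,ds<\infty$. For such $\psi$, put $I(\psi)=\iint(e^\psi-1)\,d\nu\,ds$ and

$$L_n(\psi)=\exp\Big\{\Pi_n(\psi)-\iint_{s\le G_n(z)}(e^\psi-1)\,d\nu\,ds\Big\}.$$

Given $\mathcal H_{i-1}$, define

$$j(y)=\int\big(e^{\psi(z,\,G_{i-1}(z)+yf_i(z))}-1\big)f_i(z)\,\nu(dz),\qquad J(y)=\int_0^yj .$$

By a change of variable, $J(y)$ is the integral of $e^\psi-1$ over $\{G_{i-1}<s\le G_{i-1}+yf_i\}$. In particular, $J$ is bounded. Since $\xi_i$ is independent of $(\mathcal H_{i-1},Z_i)$,

$$\mathbb E\Big[\frac{L_i(\psi)}{L_{i-1}(\psi)}\,\Big|\,\mathcal H_{i-1}\Big]=\int_0^\infty(1+j(y))\,e^{-y-J(y)}\,dy=1.$$

Thus $L_n(\psi)$ is a martingale with mean one.

*Step 2: proof of (i) and (ii).* If $\psi\le0$ is admissible, this martingale is bounded and converges to $L_\infty(\psi)$. By construction, $\mathbb E[e^{\Pi(\psi)}\mid\mathcal H_\infty]=e^{I(\psi)}L_\infty(\psi)$. Hence

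$$\mathbb E[e^{\Pi(\psi)}\mid\mathcal H_n]=e^{I(\psi)}L_n(\psi)=e^{\Pi_n(\psi)}\exp\iint_{s>G_n(z)}(e^\psi-1)\,d\nu\,ds.\tag{A1}$$

Laplace functionals determine the law of a point process. Taking $n=0$ shows that $\Pi$ is Poisson. For general $n$, given $\mathcal H_n$, the measure $\Pi-\Pi_n$ is Poisson on $\{s>G_n(z)\}$. Since $\Pi_n$ is carried by $\{s\le G_n(z)\}$, it is the restriction of $\Pi$ to that set. This proves (i).

On $\Omega$, the measure $N_{u'}-M_n$ is conditionally Poisson with intensity $(u'-G_n)\nu$. A centered function has integral zero for this intensity, which proves (ii).

*Step 3: the upper bound in (iii).* We may assume that $\mathcal C=-\mathcal C$. Put $v'=(u'-u)v$ and $\lambda=\min(1/b,\sqrt{t/v'})$, so that $v'\lambda+t/\lambda\le\Delta$. Fix $\epsilon>0$, and choose an $\mathcal H_n$-measurable $g^*\in\mathcal C$ with $M_n(g^*)\ge\|M_n\|_{\mathcal C}-\epsilon$. On $\Omega$, centering gives

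$$\log\mathbb E\big[e^{-\lambda(N_{u'}-M_n)(g^*)}\mid\mathcal H_n\big]=\int(u'-G_n)(e^{-\lambda g^*}-1+\lambda g^*)\,d\nu\le v'\lambda^2.$$

By Markov's inequality, $\mathbb P(\Omega,\ \|M_n\|_{\mathcal C}>\|N_{u'}\|_{\mathcal C}+\Delta+\epsilon)\le e^{-t}$.

*Step 4: the lower bound in (iii).* Let $\psi_1\le0$ vanish on $\{s>u\}$, and let $\psi_2$ be admissible and vanish on $\{s\le u\}$. Their supports are disjoint, so $L_n(\psi_1)L_n(\psi_2)=L_n(\psi_1+\psi_2)$. By (A1),

$$\mathbb E[e^{\Pi(\psi_1)}L_n(\psi_2)]=e^{I(\psi_1)}\,\mathbb EL_n(\psi_1+\psi_2)=\mathbb Ee^{\Pi(\psi_1)}.$$

The law of $N_u$ is therefore unchanged under the probability $L_n(\psi_2)\,d\mathbb P$. In other words,

$$\mathbb E[L_n(\psi_2)\mid N_u]=1.\tag{A2}$$

Now choose $g^*\in\mathcal C$ as a measurable function of $N_u$, with $N_u(g^*)\ge\|N_u\|_{\mathcal C}-\epsilon$. Put $L^*=L_n(-\lambda g^*\mathbb 1_{\{u<s\le u'\}})$. Applying (A2) to each of the countably many possible values of $g^*$ gives $\mathbb EL^*=1$. On $\Omega$,

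$$\log L^*=\lambda(N_u-M_n)(g^*)-\int(G_n-u)(e^{-\lambda g^*}-1+\lambda g^*)\,d\nu\ \ge\ \lambda(N_u-M_n)(g^*)-v'\lambda^2.$$

Markov's inequality gives $\mathbb P(\Omega,\ \|N_u\|_{\mathcal C}>\|M_n\|_{\mathcal C}+\Delta+\epsilon)\le e^{-t}$. Let $\epsilon\downarrow0$ in Steps 3 and 4. □

**Proof of Lemma 2.** Apply Lemma 1 with $E=U$ and $d\nu=p\,d\mu$. Let $Z_i=X_i$ if $X_i\in U$ and $\varrho_i=1$, and let $Z_i=\partial$ otherwise. By (A.1), the conditional densities are the $f_i$ of (A.2). The matrices $K_xP_xP_x^\top$ are positive semidefinite, so on $\Omega_n(a,a')$,

$$m^{-1}N_{an}(K_xP_xP_x^\top)\preceq\widehat A_x\preceq m^{-1}N_{a'n}(K_xP_xP_x^\top).$$

The outer terms have means $aA_x$ and $a'A_x$. For $u\le2\kappa n$, Lemma A1(ii), applied with the response indicators as marks, gives $\mathbb E\|N_u-u\nu\|_{\mathcal K}\le C\sqrt m\,R_n$. By Lemma A1(i), with probability at least $1-n^{-2}$,

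$$m^{-1}\|N_u-u\nu\|_{\mathcal K}\le C\Big(\frac{R_n+\sqrt{\log n}}{\sqrt m}+\frac{b_n\log n}m\Big).$$

The right side tends to zero by (A.4). Take $u=an$ and $u=a'n$. □

**Proof of Lemma 3.** The conditional law of the errors may depend on the past in an arbitrary way. We first round the errors, so that their laws are dominated by a fixed measure.

Let $\upsilon_i$ be independent uniform variables on $[0,1)$, independent of everything else, and put $\tilde\varepsilon_i=\lfloor\varrho_i\varepsilon_i/\kappa+\upsilon_i\rfloor$. Given the data, $\tilde\varepsilon_i$ has mean $\varrho_i\varepsilon_i/\kappa$. On $\{X_i\in U\}$, assumption (A.1) gives

$$\mathbb E(\tilde\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \mathbb P(\tilde\varepsilon_i=k\mid\mathcal G_{i-1})\le\kappa e^{1-|k|}\le C_1\nu_0(k)\quad(k\ne0).$$

Enlarge the filtration by the $\upsilon_i$. Apply Lemma 1 on $E=U\times(\mathbb Z\setminus\{0\})$, with $\nu=\mu\otimes\nu_0$ and with $Z_i=(X_i,\tilde\varepsilon_i)$ when this point lies in $E$. For bounded errors, restrict $E$ to $|k|=1$. The conditional densities can be chosen at most $C_1f_i(z)$, and the class

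$$\mathcal C=\{(z,k)\mapsto k\,g(z):g\in\mathcal K\}$$

is centered.

Put $u'=2\kappa C_1n$. By Lemma 1(ii), followed by averaging over the $\upsilon_i$, on $\Omega_n(0,2\kappa)$ the sum $\kappa^{-1}\sum_{i\le n}\varrho_i\varepsilon_ig(X_i)$ is the conditional expectation of $N_{u'}(kg)$ given the original $\mathcal H_n$. Let $\Sigma_n$ denote the supremum in the statement. Jensen's inequality gives, for every $y$,

$$\mathbb E\big[(\Sigma_n/\kappa-y)_+;\ \Omega_n(0,2\kappa)\big]\le\mathbb E(\|N_{u'}\|_{\mathcal C}-y)_+ .\tag{A3}$$

Split $N_{u'}$ according to whether $|k|\le6\tau_n$. The points with $|k|>6\tau_n$ are absent for bounded errors. Otherwise, since $b_n\le\sqrt n$ for large $n$, they contribute in expectation at most

$$Cnb_n\sum_{k>6\log n}ke^{-k}\le n^{-2}\le e^{-t}.$$

The other part is centered by symmetry, and its norm has mean at most $C\sqrt m\,R_n$ by Lemma A1(ii). By Lemma A1(i), for $t'\ge0$, its norm exceeds

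$$C\{\sqrt m\,R_n+\sqrt{m(t+t')}+b_n\tau_n(t+t')\}$$

with probability at most $e^{-t-t'}$. By (A.4), this threshold is at most $C_2\sqrt m\,(R_n+\sqrt t+t')$.

Take $y=C_2\sqrt m\,(R_n+\sqrt t)$ and integrate over $t'$. The right side of (A3) is then at most $C\sqrt m\,e^{-t}$. Markov's inequality at level $\sqrt m$ completes the proof. □

**Proof of Theorem 1.** Put $\Omega_n=\Omega_n(1/(2\kappa),2\kappa)$. Under (A.2a), this event contains $\{n/2\le\sum_{i\le n}\xi_i\le2n\}$, so $\sum_n\mathbb P(\Omega_n^c)<\infty$.

Under (A.2b), the sequence $(\xi_if_i)$ is stationary, ergodic and Bochner integrable. Its mean equals one $\mu$-almost everywhere on $U$. We delete the exceptional null set from $U$, which almost surely removes no observation. The ergodic theorem in Banach spaces gives

$$\|G_n/n-1\|_\infty\to0\quad\text{almost surely}.\tag{A4}$$

Hence $\Omega_n$ holds eventually, almost surely.

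By Lemma 2, on $\Omega_n$ and outside an event of probability at most $2n^{-2}$, we have $cI\preceq\widehat A_x\preceq CI$ for all $x\in S$ when $n$ is large. The weights in (2) annihilate $\beta(\cdot,x)$, and $|P_x|\le|P_x|^2$. Therefore

$$|B_n(x)|\le\omega_n\|\widehat A_x^{-1}\|\operatorname{tr}\widehat A_x\le C\omega_n .$$

The entries of $K_xP_x$ belong to $\mathcal K$, so $T_n\le C\Sigma_n/\sqrt m$. Lemma 3 with $t=2\log n$ gives the almost complete bounds and, by the Borel–Cantelli lemma, the almost sure ones. With $t$ fixed, it gives the bound in probability. □

**Proof of Theorem 2.** *Step 1: the independent sample.* Apply Lemma 1 to the triples $(X_i,Y_i,\varrho_i)$, with $E=U\times\mathbb R\times\{0,1\}$ and $\nu$ the restriction of their common law. By (A.1) and (A.5), the conditional densities are $f_i(z)$.

Extend $\Pi$ to the complement of $E$ by an independent Poisson measure, so that its intensity is the full law of a triple times $ds$. List its points by increasing height $\sigma_1<\sigma_2<\cdots$. Their marks $(X_i',Y_i',\varrho_i')$ are i.i.d. with the required law. The spacings $\xi_i'=\sigma_i-\sigma_{i-1}$, with $\sigma_0=0$, are independent standard exponential variables, independent of the marks.

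For this sequence $f_i'=1$ and $G_i'=\sigma_i\to\infty$. The construction in Lemma 1, applied to it with the $\xi_i'$, thus returns the same measure $\Pi$ over $E$. Consequently, Lemma 1 compares both samples with the same measures $N_u$. Lemmas 2 and 3 also apply to both.

Fix $0<a\le1/2$ and $1\le t\le2\log n$, and put $\Lambda=R_n+\sqrt t$. In Steps 2–4 we work on $\Omega_n(1-a,1+a)$ and on its analogue for the independent sample. By (A4) and the strong law of large numbers, both events hold eventually, almost surely. Each estimate holds for large $n$ outside an event of probability at most $Ce^{-t}$, with $C$ independent of $a$ and $t$.

*Step 2: linearization.* Let $\mathcal C$ be the centered class of functions

$$g_x(z,y,\varrho)=\varrho\,w_x(z)(y-r(z)),\qquad x\in S,$$

and write $\|\cdot\|$ for $\|\cdot\|_{\mathcal C}$. Lemma 2 shows that $\widehat A_x^{-1}-A_x^{-1}$ has operator norm at most $C(a+\epsilon_n)$, uniformly in $x$. Lemma 3 then gives

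$$\|M_n\|\le C\sqrt m\,\Lambda,\qquad \big|T_n-m^{-1/2}\|M_n\|\big|\le Ca\Lambda .\tag{A5}$$

The same bounds hold for $M_n'$ and $T_n'$.

*Step 3: sums of squares.* Put $\Gamma=\sup_xN_{2n}(g_x^2)$, and let $\bar g_x$ be $g_x$ restricted to $\{|y-r(z)|\le C_3\tau_n\}$. For $C_3$ large, (A.1) shows that $N_{2n}$ has no point outside this set, except with probability at most $n^{-2}$. Such points contribute at most one to $\mathbb E\Gamma$.

We have $|\bar g_x|\le Cb_n\tau_n$ and $2n\nu(\bar g_x^2)\le Cm$. Each $w_x$ is a combination of two members of $\mathcal K$ with bounded coefficients. Lemma A1(ii) therefore yields

$$\mathbb E\sup_x|(N_{2n}-2n\nu)(\bar g_x^2)|\le Cb_n\tau_n\sqrt m\,R_n .$$

Now apply Lemma A1(i) to the functions $\bar g_x^2$. Its deviation terms are $C(b_n\tau_n\sqrt{mt}+b_n^2\tau_n^2t)=o(m)$. Using (A.4) once more, we obtain

$$\mathbb E\Gamma\le C(m+b_n\tau_n\sqrt m\,R_n),\qquad t\,\Gamma\le Ct(m+b_n\tau_n\sqrt m\,R_n)\le Cm\Lambda^2.\tag{A6}$$

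*Step 4: comparison of the two samples.* Write $N_\pm=N_{(1\pm a)n}$. By (A.1) and (A.3), Lemma 1(iii) applies with $v=C\varphi$ and $b=Cb_n$. Thus both $\|M_n\|$ and $\|M_n'\|$ lie in the interval

$$\big[\,\|N_-\|-\Delta,\ \|N_+\|+\Delta\,\big],\qquad \Delta\le C(\sqrt{amt}+b_nt)\le C\sqrt{am}\,\Lambda .$$

Given $N_+$, the measure $N_-$ retains each point independently with probability $\pi=(1-a)/(1+a)$. Apply the scalar Bernstein inequality, conditionally on $N_+$, to a function that nearly attains $\|N_+\|$. Together with (A6), this gives

$$\|N_-\|\ge\pi\|N_+\|-C(\sqrt{a\Gamma t}+b_n\tau_nt)\ge\pi\|N_+\|-C\sqrt{am}\,\Lambda .$$

Since $\pi^{-1}\le1+4a$, it follows that

$$\|M_n'\|\le(1+4a)\|M_n\|+C\sqrt{am}\,\Lambda,$$

and the same holds with the samples exchanged. By (A5),

$$|T_n-T_n'|\le C\sqrt a\,(R_n+\sqrt t).$$

For the almost sure statement, take $t=2\log n$, apply the Borel–Cantelli lemma, and let $a\downarrow0$ along a sequence. For the statement in probability, take $t$ large and fixed, and then $a$ small.

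*Step 5: concentration.* The Efron–Stein inequality gives $\operatorname{Var}\|M_n'\|\le4\,\mathbb E\sup_xM_n'(g_x^2)$. The event $\{\sigma_n\le2n\}$ is independent of the marks and has probability at least $1/2$. On this event $M_n'\le N_{2n}$. Hence $\operatorname{Var}\|M_n'\|\le8\,\mathbb E\Gamma$.

By (A6) and (A.4), $m^{-1/2}\|M_n'\|=W_n+O_{\mathbb P}(1)+o_{\mathbb P}(R_n)$. By (A5) and Step 4, $T_n-m^{-1/2}\|M_n'\|=o_{\mathbb P}(R_n+1)$. The last assertion follows. □

**Proof of Proposition 1.** After doubling the radius, we may take the centers of the covering in $S$. Each entry $g_x$ of $K_xP_xP_x^\top$ satisfies $|g_x|\le C$ and $\int g_x^2d\mu\le C\varphi$.

For a center $x$, let $O_x=\sup\{|g_y-g_x|:y\in S,\ d(x,y)\le2\iota_n\}$. Then $O_x\le C$, and

$$O_x\le C(\iota_n/h)\mathbb 1_{B(x,h)}+C\,\mathbb 1\{|d(x,\cdot)-h|\le2\iota_n\}.$$

Thus $n\int O_x\,d\mu\le C\log n$. Lemma A1(iii) gives $\sqrt m\,R_n\le C\{\sqrt{m\log(2d_n)}+\log(nd_n)\}$. □

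**Proof of Theorem 3.** Let $\mathbb Q=N(0,Q)$ and $B_x=B(x,h)$. Put

$$D=h^{-2/(q-1)},\qquad \tilde h=h/\sqrt D=h^{q/(q-1)},\qquad k_n=D^\gamma,\qquad s_n=\tilde h .$$

By the Gaussian estimates in Appendix B, $D\asymp\log(1/\varphi)\le\log n$. Since $\tilde h^{-2/q}=D$, the entropy of $S$ at radius $\epsilon\tilde h$ is of order $D\epsilon^{-2/q}$ for bounded $\epsilon>0$.

For a unit vector $e$, define

$$u_x(z)=\frac{h^2-\|z-x\|^2}{\tilde h^2},\qquad \ell_{x,e}(z)=\frac{\langle e,z-x\rangle}{\tilde h}.$$

Then $B_x=\{u_x\ge0\}$, and $K_x\asymp u_x^\gamma$ on $B_x$.

*Step 1: the conditional densities.* Given $\mathcal F_{i-1}$, the variable $X_i$ has $\mathbb Q$-density

$$\exp\{\langle\alpha_i,z\rangle-\tfrac12\langle Q\alpha_i,\alpha_i\rangle\}.$$

The expectation of this function is $d\mu/d\mathbb Q$, which is bounded above and away from zero on bounded sets. The ratio $f_i$ of the two densities is a continuous function of $\alpha_i$ for the supremum norm on $U$, and it is integrable. This proves (A.2b). If $\alpha_1$ is bounded, (A.2a) also holds.

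*Step 2: the shape of a small ball.* By log-concavity of $\mathbb Q$, the function $\chi(y)=\log\varphi(\sqrt y)$ is concave and increasing. Also $-\chi(y)\asymp y^{-1/(q-1)}$ as $y\to0$. Compare the one-sided derivatives of $\chi$ at $y$ with its chords over $[y/2,y]$ and $[y,Cy]$, for large $C$. This gives $\chi'(y)\asymp y^{-q/(q-1)}$, which is of order $\tilde h^{-2}$ when $y\asymp h^2$. Hence, for small $h$,

$$\mathbb Q(u_0\ge v)\le\varphi e^{-cv}\quad(v\ge0),\qquad \mathbb Q(|u_0|\le v)\le Cv\varphi\quad(0\le v\le3).\tag{A7}$$

For $v\ge0$, the cap $B_0\cap\{\ell_{0,e}\ge v\}$ lies in the ball with center $v\tilde he$ and squared radius $h^2-v^2\tilde h^2$. Anderson's inequality and (A7) give

$$\mathbb Q(B_0\cap\{|\ell_{0,e}|\ge v\})\le2\varphi e^{-cv^2}.\tag{A8}$$

We now move the center. Put $B^*=\{u_0\ge-3\}$, so that $\mathbb Q(B^*)\le C\varphi$. For $|x|_Q\le R+1$, let $\mathcal L_x$ be the $\mathbb Q$-density of the measure $F\mapsto\mathbb Q(x+F)$. For every real $\lambda$, the Cameron–Martin formula and Anderson's inequality give

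$$\int_{B^*}\mathcal L_x^\lambda\,d\mathbb Q=e^{(\lambda^2-\lambda)|x|_Q^2/2}\,\mathbb Q(\lambda x+B^*)\le C_\lambda\varphi .$$

Apply Hölder's inequality with $\lambda=-1$ and with $\lambda=1/(1-\vartheta)$, and use Step 1. For Borel $F\subset B^*$ and any $0<\vartheta<1$, we obtain

$$c\Big(\frac{\mathbb Q(F)}\varphi\Big)^2\le\frac{\mu(x+F)}\varphi\le C_\vartheta\Big(\frac{\mathbb Q(F)}\varphi\Big)^\vartheta .\tag{A9}$$

For later use, let $x\mapsto\theta(x)$ be any bounded Lipschitz vector field; the estimator corresponds to the constant field $\theta$. Put

$$\ell_x(z)=\frac{\langle\theta(x),z-x\rangle}{\tilde h},\qquad H=1+u_x+|\ell_x|+|\ell_{x,e}|.$$

By (A7)–(A9), uniformly in $x\in S$ and in $e$,

$$\int_{B_x}H^k\,d\mu\le C_k\varphi\quad(k\ge0),\qquad H\le CD\ \text{ on }B_x.\tag{A10}$$

The members of $\mathcal K$ are $g_x=K_x\ell_x^{\,l}$ for $l=0,1,2$, and $|g_x|\le CH^3\mathbb 1_{B_x}$. This proves the upper bounds in (A.3), with $b_n=CD^3$.

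*Step 3: the lower bound in (A.3).* Take the constant field $\theta$. Since $Q$ is injective, there is a unit vector $e$ with $|e|_Q<\infty$ and $\langle\theta,e\rangle\ge1/2$. By (A7), (A8) and symmetry, the set

$$F=\{u_0\ge c_1,\ |\ell_{0,e}|\le C_1,\ \ell_{0,\theta}\ge0\}$$

has $\mathbb Q(F)\ge\varphi/4$ when $c_1$ is small and $C_1$ is large. Choose $c_2>0$ with $2c_2C_1+c_2^2\le c_1/2$.

By (A9), each of the two sets $x\pm(c_2\tilde he+F)$ has $\mu$-measure at least $c\varphi$. On them, $u_x\ge c_1/2$ and $\pm\ell_x\ge c_2/2$. For any $v\in\mathbb R^2$, we therefore have $K_x(v^\top P_x)^2\ge c|v|^2$ on at least one of the two sets. Thus $A_x\succeq cI$.

*Step 4: increments.* Let $x,y\in S$ with $y=x+\epsilon\tilde he$, where $\|e\|=1$ and $0<\epsilon\le1$. Then $u_y-u_x=2\epsilon\ell_{x,e}-\epsilon^2$. Hence, on $B_x$,

$$|u_y-u_x|\le\min(2\epsilon H,\,3\epsilon\sqrt D),\qquad |\ell_y-\ell_x|\le C\epsilon,\qquad \frac{\big|\|z-x\|-\|z-y\|\big|}h\le\frac{4\epsilon H}D .$$

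When $\|z-x\|\ge h/2$, the last bound follows from the first. Otherwise $H\ge3D/4$, and it follows from the triangle inequality. Consequently $|g_x-g_y|\le C\epsilon H^3$ on $B_x\cap B_y$.

On $B_x\setminus B_y$ we have $0\le u_x\le2\epsilon H$, and so $|g_x-g_y|\le C\epsilon^\gamma H^3$. This set is contained in

$$\{0\le u_x\le2\epsilon^\vartheta\}\cup\big(B_x\cap\{H>\epsilon^{\vartheta-1}\}\big).$$

By (A7), (A9) and (A10), its measure is at most $C\varphi\epsilon^{\vartheta^2}$. By Hölder's inequality, the integral of $H^6$ over it is at most $C\varphi\epsilon^{\vartheta^3}$. The set $B_y\setminus B_x$ is treated symmetrically. Since $\vartheta<1$ was arbitrary, for every $\vartheta<1$ we have

$$\int(g_x-g_y)^2d\mu\le C\varphi\,\epsilon^{(1+\gamma)\vartheta},\qquad \|g_x-g_y\|_\infty\le CD^3\epsilon^\gamma .\tag{A11}$$

Now suppose that $\epsilon\sqrt D\le1$, and put $O_x=\sup\{|g_y-g_x|:y\in S,\ \|y-x\|\le\epsilon\tilde h\}$. For all such $y$, the symmetric difference of $B_x$ and $B_y$ lies in $\{|u_x|\le3\epsilon\sqrt D\}$. By (A7) and (A9),

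$$\|O_x\|_\infty\le CD^3\epsilon^\gamma,\qquad \int O_x\,d\mu\le C\varphi D^4\epsilon^\vartheta .\tag{A12}$$

*Step 5: chaining.* Put $a=2/q$. Our hypotheses say that $a<1+\gamma$. Fix $\vartheta<1$ with $(1+\gamma)\vartheta>a$, and set $a'=\max(a-\gamma,\vartheta/2)$. Then $0<a'<\vartheta$.

Take nets of $S$ with radii $2^{-k}\tilde h$ and log-cardinalities at most $CD2^{ka}$, for $0\le k\le J$. Here $J$ is the least integer with $2^J\ge m^{1/(\vartheta+a')}$. Link each point of a net to a nearest point of the preceding net.

Apply Lemma A1(iii) to the first net, to the links using (A11), and to the oscillations around the last net using (A12). This gives

$$R_n\le C\sqrt D\sum_{k\ge0}2^{-k\{(1+\gamma)\vartheta-a\}/2}+\frac{CD^4}{\sqrt m}\sum_{k=0}^J2^{k(a-\gamma)}+CD^4\sqrt m\,2^{-J\vartheta}\le C\sqrt D+CD^4m^{-c_3},$$

where $c_3=(\vartheta-a')/\{2(\vartheta+a')\}$.

Choose $C_0=\max(14,4/c_3)$. Then $2^{-J}\sqrt D\le1$ for large $n$, as (A12) requires. Moreover $R_n\le C\sqrt D\le C\sqrt{\log n}$, and (A.4) holds. Theorem 1 now gives the first assertion of (i).

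*Step 6: smooth operators.* Use the field $\theta(x)=\nabla r(x)$ in Steps 2, 4 and 5. Denote the resulting coordinate and empirical matrix by $\ell_x^r$ and $\widehat A_x^r$. Lemma 2 gives $\sup_x\operatorname{tr}\widehat A_x^r=O(1)$, in the same mode of convergence as before.

On $B_x$, we have $|r(z)-r(x)|\le\tilde h|\ell_x^r(z)|+Ch^2$. The Cauchy–Schwarz inequality in (2) yields

$$|B_n(x)|\le C\|\widehat A_x^{-1}\|\big\{\tilde h\,(\operatorname{tr}\widehat A_x\,\operatorname{tr}\widehat A_x^r)^{1/2}+h^2\operatorname{tr}\widehat A_x\big\}\le C(\tilde h+h^2).$$

This completes the proof of (i).

*Step 7: the lower bound.* The definition of $w_x$ gives $\int p\,w_x\,d\mu=\varphi$. Since $\mu(B_x)\le C\varphi$, the Cauchy–Schwarz inequality gives $\int p\,w_x^2\,d\mu\ge c\varphi$. By (A10), $\int w_x^4\,d\mu\le C\varphi$.

If $\|x-y\|\ge\lambda\tilde h$, the parallelogram identity places $B_x\cap B_y$ in a ball of squared radius $h^2-\lambda^2\tilde h^2/4$. By Anderson's inequality and (A7), $\mu(B_x\cap B_y)\le C\varphi e^{-c\lambda^2}$. For a large fixed $\lambda$, it follows that

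$$\int p\,(w_x-w_y)^2d\mu\ge\int_{B_x\setminus B_y}p\,w_x^2\,d\mu\ge c\varphi .$$

Choose a $\lambda\tilde h$-separated subset $\{x_j\}$ of $S$ with log-cardinality of order $D$. Consider the i.i.d. vectors

$$\big(\varphi^{-1/2}\varrho_i'\,w_{x_j}(X_i')\,\varepsilon_i'\big)_j ,\qquad 1\le i\le n.$$

The centered Gaussian vector with the same covariance has variances bounded above and below, and its increments have variances at least $c$. By Sudakov's minoration and Gaussian concentration, its maximum exceeds $c\sqrt D$ with probability tending to one.

Theorem A1 applies with $B=Cb_n/\sqrt\varphi$. Its error is at most $C(D^6\log^7n/m)^{1/6}$, which tends to zero. Hence $W_n\ge c\sqrt D$.

Since $R_n\le C\sqrt D$ and $D\to\infty$, Theorem 2 gives $T_n/W_n\to1$ in probability. Theorem 1 gives $T_n=O_{\mathbb P}(\sqrt D)$, so $W_n\le C\sqrt D$ as well. □

## Appendix B

We collect here the standard results used above.

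**Lemma A1.** *Let $\mathcal N$ be a Poisson random measure with finite intensity $\varpi$, and let $\mathcal C$ be a countable class. Let $\mathcal N^\pm$ be obtained by attaching independent symmetric signs to the points of $\mathcal N$.*

*(i) If $|g|\le b$ and $\varpi(g^2)\le v$ for $g\in\mathcal C$, then, for a universal $C$ and all $t>0$,*

$$\mathbb P\big(\|\mathcal N-\varpi\|_{\mathcal C}>2\,\mathbb E\|\mathcal N-\varpi\|_{\mathcal C}+C\sqrt{vt}+Cbt\big)\le e^{-t}.$$

*(ii) We have $\mathbb E\|\mathcal N-\varpi\|_{\mathcal C}\le2\,\mathbb E\|\mathcal N^\pm\|_{\mathcal C}$. If $|g|\le b$ on $\mathcal C$, then $\mathbb E\sup_g|\mathcal N^\pm(g^2)|\le4b\,\mathbb E\|\mathcal N^\pm\|_{\mathcal C}$. Suppose further that the points are pairs $(z,y)$, that $z$ has intensity $u\mu$ on $U$ with $u\le Cn$, and that $\mathbb P(|y|>t\mid z)\le Ce^{-ct}$. Then*

$$\mathbb E\sup_{g\in\mathcal K}|\mathcal N^\pm(y\,g(z))|\le C'\sqrt m\,R_n .$$

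*(iii) In the notation of Definition 1, let $g_1,\dots,g_J$ and $O_1,\dots,O_J\ge0$ be bounded functions, and put $L=\log(2J)$. Then*

$$\mathbb E\max_j\Big|\sum_{i\le N}\eta_ig_j(X_i^\circ)\Big|\le C\big(\sqrt{nL}\max_j\|g_j\|_{L^2(\mu)}+L\max_j\|g_j\|_\infty\big),$$

$$\mathbb E\max_j\sum_{i\le N}|\eta_i|\,O_j(X_i^\circ)\le C\big(n\max_j\|O_j\|_{L^1(\mu)}+L\max_j\|O_j\|_\infty\big).$$

**Proof.** Part (i) is the inequality of Reynaud-Bouret [22].

For (ii), subtract an independent copy of $\mathcal N$. The difference has the law of a sum of two independent copies of $\mathcal N^\pm$, which gives the first bound. The second is the contraction inequality for Lipschitz maps [23, Theorem 4.12].

For the third bound in (ii), note that $|\eta_1|\ge1$ and $\mathbb P(|\eta_1|>t)\ge e^{-t}$. A quantile coupling therefore gives $|y|\le C''|\eta|$, with $\eta\sim\nu_0$ independent of $z$. Apply the contraction principle [23, Theorem 4.4]. It remains to observe that the expected supremum of a symmetric Poisson sum is increasing and subadditive in $u$.

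For (iii), the log-Laplace transforms of the two sums are at most $Cn\lambda^2\|g_j\|_{L^2(\mu)}^2$ and $Cn\lambda\|O_j\|_{L^1(\mu)}$. These bounds hold for $|\lambda|\,\|g_j\|_\infty\le1/2$ and $0\le\lambda\|O_j\|_\infty\le1/2$, respectively. Bound the exponential of the maximum by the sum of the exponentials, and optimize in $\lambda$. □

**Theorem A1** ([24], Proposition 2.1)**.** *Let $Z_1,\dots,Z_n$ be centered i.i.d. vectors in $\mathbb R^J$, with $n\ge4$ and $J\ge3$. Suppose that, for some $B\ge1$ and $c>0$, and for all $j$,*

$$\mathbb EZ_{1j}^2\ge c,\qquad \mathbb E|Z_{1j}|^{2+k}\le B^k\quad(k=1,2),\qquad \mathbb Ee^{|Z_{1j}|/B}\le2 .$$

*Then the probabilities of any rectangle under $n^{-1/2}\sum_iZ_i$ and under the centered Gaussian law with the same covariance differ by at most $C\{B^2\log^7(Jn)/n\}^{1/6}$, where $C$ depends only on $c$.*

**Ergodic theorem.** The averages of a stationary, ergodic and Bochner integrable sequence in a separable Banach space converge almost surely in norm to its mean. Pairing a stationary ergodic sequence with an independent i.i.d. sequence preserves ergodicity. See [25].

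**Gaussian estimates.** If the eigenvalues of $Q$ are of order $j^{-q}$ with $q>1$, then $-\log\varphi(h)\asymp h^{-2/(q-1)}$ as $h\to0$. A Cameron–Martin ball then has entropy of order $\epsilon^{-2/q}$ at radius $\epsilon\to0$; see [26,27]. The identity $\tilde h^{-2/q}=D$ used above is an instance of the Kuelbs–Li relation [26] between these two quantities.

Anderson's inequality states that translating a centered ball cannot increase its centered Gaussian measure. Sudakov's minoration states that a centered Gaussian vector with $J$ coordinates, whose increments have variance at least $c$, has expected maximum at least $c'\sqrt{\log J}$. For these facts, log-concavity, Gaussian concentration and the Cameron–Martin formula, see [23,27].
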